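\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}

\title{A Short Convergence Proof for a Stochastic Finite-Difference Method
with Strongly Quasiconvex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the $O(k^{-1/4})$ rate stated by
Khachatryan and Lara for their switching stochastic finite-difference method,
which minimizes a quasiconvex function under strongly quasiconvex constraints.
Objective steps and constraint steps obey one and the same inequality for the
distance to a small ball around a solution. Iterating this inequality gives
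the rate almost surely, and summing it gives the rate in mean square. The
proof needs no smoothing, no lower bound on the gradients of the constraints,
and no tuning of the switching threshold.
\end{abstract}

\section{Introduction}

Strongly quasiconvex functions were introduced by Polyak \cite{polyak1966}.
The switching method is also due to him \cite{polyak1967}: it takes a step for
the objective when the current point is nearly feasible, and a step for a
violated constraint otherwise. Nesterov's analysis of subgradient methods
\cite{nesterov1984,nesterov2004} relies on hyperplanes supporting the sublevel
sets, and so applies to quasiconvex functions. Stonyakin et al.\
\cite{stonyakin2020} used it for deterministic switching methods with
quasiconvex data.

For convex problems, stochastic switching methods were studied by Lan and Zhou
\cite{lan} and by Bayandina et al.\ \cite{bayandina2018}. Strong convexity of
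the objective and of the constraints is exploited by Ma, Lin and Yang
\cite{ma} and by Grimmer and Li \cite{grimmer}.

Recently, Khachatryan and Lara \cite{KL} proposed a derivative-free switching
method for a quasiconvex objective and strongly quasiconvex constraints. Their
main result \cite[Theorem 5]{KL} states that one of the iterates
$x^0,\dots,x^k$ has objective error and distance to the feasible set both of
order $k^{-1/4}$. Their argument, the only one we know of, follows the pattern
of \cite[Theorem 3.2.3]{nesterov2004}. It smooths the functions over balls,
and derives an error bound from a three-point inequality of Hadjisavvas and
Lara (see \cite[Theorem 3 and Lemma 4]{KL}). One contradiction argument shows
that objective steps occur, and a second one selects a good objective step;
both need a large switching threshold. If the selected iterate is infeasible,
the gradient estimate is then transferred to its projection onto the feasible
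set.

\paragraph{Our contributions.}
We prove this theorem without any of those steps. The observation behind the
proof is Lemma~\ref{lem:key}: outside a ball of radius $O(k^{-1/4})$ around a
solution, the gradient of whichever function the method selects satisfies the
same lower bound. Hence the two kinds of steps never have to be counted or
summed separately. This also avoids a delicate point in \cite{KL}, where
expectations are taken of sums over the random set of objective steps.

The statement in \cite{KL} does not name a mode of stochastic convergence. We
prove it as written for almost every generated sequence, with a constant that
is nonrandom for all large $k$. We also prove it in mean square, with a
nonrandom constant and a nonrandom index. Remark~\ref{rem:constant} shows that
no nonrandom constant can serve almost surely for all $k$. The tools are
classical, and we prove them where they are used. In particular, the passage
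from an expected contraction to a tail bound is the multiplicative drift
argument of Doerr, Johannsen and Winzen \cite{djw}, in the form given by Doerr
and Goldberg \cite{dg}.

\medskip

Section~\ref{sec:02} fixes the assumptions and recalls two first-order
inequalities. Section~\ref{sec:03} contains the key lemma, the algorithm and
the convergence theorem.

\section{Preliminaries and Basic Definitions}\label{sec:02}

We work in Euclidean $\mathbb{R}^n$. We write $B_\delta(x)$ for a closed ball,
$S^{n-1}$ for the unit sphere, $\Pi_M$ for the projection onto a closed convex
set $M$, $f'$ for the gradient of $f$, and $t^+=\max\{t,0\}$.

A function $f$ is quasiconvex with modulus $\mu\ge0$ on a convex set if, for
all $x,y$ in that set and all $\lambda\in[0,1]$,
\begin{equation}\label{eq:sqc}
 f(x+\lambda(y-x))\le\max\{f(x),f(y)\}
 -\frac{\mu}{2}\lambda(1-\lambda)\|x-y\|^2 .
\end{equation}
The case $\mu=0$ is quasiconvexity, and the case $\mu>0$ is $\mu$-strong
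quasiconvexity.

Let $M\subset\mathbb{R}^n$ be convex and compact with diameter $R>0$ (if $R=0$
there is nothing to prove), and let $\Omega=M+RB_1(0)$. The problem is
\begin{equation}\label{eq:problem}
 \min_{x\in Q}f_0(x),\qquad
 Q=\{x\in M:\ \widetilde f(x)\le0\}\neq\emptyset,\qquad
 \widetilde f=\max_{1\le j\le m}f_j .
\end{equation}
The following assumptions are in force throughout.
\begin{itemize}
 \item[(A1)] On $\Omega$, the function $f_0$ is quasiconvex and
 $f_1,\dots,f_m$ are $\mu$-strongly quasiconvex, where $\mu>0$.
 \item[(A2)] On $\Omega$, each of $f_0,\dots,f_m$ is $L$-Lipschitz and has an
 $L'$-Lipschitz gradient.
 \item[(A3)] $\|f_0'(x)\|\ge\gamma>0$ for all $x\in M$.
\end{itemize}
These are the assumptions of \cite[Theorem 5]{KL}, except that (A3) is imposed
there on the constraints as well. The set $Q$ is convex and compact. We fix a
solution $x^*$ of \eqref{eq:problem} and measure the error at $x\in M$ by
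\begin{equation}\label{eq:err}
 \err(x):=\max\Big\{\frac{|f_0(x)-f_0(x^*)|}{L},\ \dist(x,Q)\Big\}
 \le\|x-x^*\|\le R .
\end{equation}

Part $(a)$ of the next lemma goes back to Vladimirov, Nesterov and Chekanov
\cite{vnc}, and part $(b)$ to Nesterov \cite{nesterov1984}; compare
\cite[Lemmas 1 and 3]{KL}.

\begin{lemma}\label{lem:first}
Let $x,y\in M$ and $f_j(y)\le f_j(x)$.
\begin{itemize}
 \item[$(a)$] If $j\ge1$, then
 $\langle f_j'(x),x-y\rangle\ge\frac{\mu}{2}\|x-y\|^2$.
 \item[$(b)$] If $j=0$, then
 $\langle f_0'(x),x-y\rangle\ge\frac{\gamma}{L}\,(f_0(x)-f_0(y))$.
\end{itemize}
\end{lemma}

\begin{proof}
For $(a)$, subtract $f_j(x)$ in \eqref{eq:sqc}, divide by $\lambda$ and let
$\lambda\downarrow0$. For $(b)$, put $t=(f_0(x)-f_0(y))/L\in[0,R]$ and
$z=y+tf_0'(x)/\|f_0'(x)\|\in\Omega$. Then $f_0(z)\le f_0(y)+Lt=f_0(x)$, so the
same limit with modulus $0$ gives
$0\le\langle f_0'(x),x-z\rangle\le\langle f_0'(x),x-y\rangle-\gamma t$.
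\end{proof}

\section{A Stochastic Finite-Difference Method}\label{sec:03}

The analysis uses two constants,
\[
 c=\min\{\mu/2,\ \gamma/R\},\qquad K=n^2L^2+nL'R,
\]
and two lemmas. The first lemma gives a common bound for a violated constraint
and for the objective at a nearly feasible point.

\begin{lemma}\label{lem:key}
Let $x\in M$ and $r=\|x-x^*\|>\delta>0$. Suppose that either $j\ge1$ and
$f_j(x)>0$, or $j=0$ and $\widetilde f(x)\le\mu\delta^2/8$. Then
\[
 \langle f_j'(x),x-x^*\rangle\ge c\,r\,(\err(x)-\delta)^+ .
\]
\end{lemma}

\begin{proof}
If $j\ge1$, then $f_j(x^*)\le0<f_j(x)$. By Lemma~\ref{lem:first}$(a)$ and
\eqref{eq:err}, the left-hand side is at least $\mu r^2/2\ge c\,r\err(x)$.

Let $j=0$, and let $z$ be the point of the segment $[x,x^*]$ at distance
$\delta/2$ from $x$. Applying \eqref{eq:sqc} to each constraint gives
\[
 \widetilde f(z)\le\frac{\mu\delta^2}{8}
 -\frac{\mu}{2}\cdot\frac{\delta}{2}\Big(r-\frac{\delta}{2}\Big)\le0 .
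\]
Thus $z\in Q$ and $\dist(x,Q)\le\delta$. Since $x^*$ minimizes $f_0$ on the
segment $[x^*,z]\subset Q$, which points towards $x$, we have
$\langle f_0'(x^*),x^*-x\rangle\le0$. By Lemma~\ref{lem:first}$(b)$ at the
point $x^*$, this excludes $f_0(x)<f_0(x^*)$. So Lemma~\ref{lem:first}$(b)$
applies at the point $x$, and
\[
 \langle f_0'(x),x-x^*\rangle\ge\gamma\,\frac{|f_0(x)-f_0(x^*)|}{L}
 \ge\gamma\,(\err(x)-\delta)^+ .
\]
It remains to note that $\gamma\ge cr$.
\end{proof}

The second lemma is the standard estimate for one projected step along the
two-point difference
\[
 g_j(x,\alpha,u)=\frac{n}{2\alpha}\,
 \big[f_j(x+\alpha u)-f_j(x-\alpha u)\big]\,u .
\]

\begin{lemma}\label{lem:step}
Let $x,y\in M$, $0\le j\le m$ and $0<\alpha\le\min\{\rho,R\}$, and let $u$ be
uniform on $S^{n-1}$. Then
\[
 \E\,\|\Pi_M(x-\rho\,g_j(x,\alpha,u))-y\|^2
 \le\|x-y\|^2-2\rho\,\langle f_j'(x),x-y\rangle+K\rho^2 .
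\]
\end{lemma}

\begin{proof}
Write $g=g_j(x,\alpha,u)$. As $x\pm\alpha u\in\Omega$, (A2) and Taylor's
formula give $\|g\|\le nL$ and
$\|g-n\langle f_j'(x),u\rangle u\|\le nL'\alpha/2$. By symmetry,
$\E[n\,uu^{\top}]$ is the identity matrix, so
$\|\E g-f_j'(x)\|\le nL'\rho/2$. Now take expectations in
\[
 \|\Pi_M(x-\rho g)-y\|^2\le\|x-y\|^2-2\rho\langle g,x-y\rangle+\rho^2\|g\|^2
\]
and use $\|x-y\|\le R$.
\end{proof}

\subsection{Algorithmic Scheme}

The method below is \cite[Algorithm 1]{KL}. There, $\widetilde R$ is bounded
below by an explicit positive function of $n$, $R$, $L$ and $\gamma$. Here,
any $\widetilde R\ge0$ is allowed.

\begin{algorithm}[H]
\caption{The switching method of Khachatryan and Lara}\label{alg}
\begin{algorithmic}[1]
\Require $x^0\in M$, $\widetilde R\ge0$, $\rho_k=1/\sqrt{k+0.5}$,
$\alpha_k=1/(k+1)$.
\For{$k=0,1,2,\dots$}
 \If{$\widetilde f(x^k)\le\rho_k\widetilde R$}
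  \State $j_k=0$.
 \Else
  \State Draw $j_k$ uniformly from $\{j\ge1:\ f_j(x^k)=\widetilde f(x^k)\}$.
 \EndIf
 \State Draw $u_k$ uniformly from $S^{n-1}$, independently of all earlier
 draws.
 \State $x^{k+1}=\Pi_M\big(x^k-\rho_k\,g_{j_k}(x^k,\alpha_k,u_k)\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

If $R<1$, the finitely many steps with $\alpha_k>R$ may evaluate the functions
outside $\Omega$. The values returned there play no role in the proof.

\subsection{Convergence Result}

Part $(i)$ of the following theorem contains \cite[Theorem 5]{KL}, and part
$(ii)$ is its mean-square form.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)}, and let $\{x^k\}_k$ be generated by
Algorithm~\ref{alg}.
\begin{itemize}
 \item[$(i)$] For almost every such sequence there is a constant $A$ such
 that, for every $k\ge1$, some index $i'\in\{\lfloor k/2\rfloor,\dots,k\}$
 satisfies
 \begin{equation}\label{eq:rate}
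  |f_0(x^{i'})-f_0(x^*)|\le\frac{A}{k^{1/4}}
  \qquad\text{and}\qquad
  \dist(x^{i'},Q)\le\frac{A}{k^{1/4}} .
 \end{equation}
 Almost surely, a nonrandom value of $A$ works for all sufficiently large $k$.
 \item[$(ii)$] There is a nonrandom constant $A$ such that, for every $k\ge1$,
 some nonrandom index $i'\in\{\lfloor k/2\rfloor,\dots,k\}$ satisfies
 \[
  \E\big[|f_0(x^{i'})-f_0(x^*)|^2\big]\le\frac{A^2}{\sqrt k}
  \qquad\text{and}\qquad
  \E\big[\dist(x^{i'},Q)^2\big]\le\frac{A^2}{\sqrt k} .
 \]
\end{itemize}
\end{theorem}

\begin{proof}
Fix $k\ge1$, and put
\[
 \ell=\lfloor k/2\rfloor,\qquad \delta=b\,k^{-1/4},\qquad
 b=\max\big\{2,\ (16\widetilde R/\mu)^{1/2},\ (2K/c)^{1/2}\big\}.
\]
There are at least $k/2$ indices $i$ with $\ell\le i<k$. Each of them
satisfies $k^{-1/2}\le\rho_i\le2k^{-1/2}$, and hence
\begin{equation}\label{eq:param}
 \alpha_i\le\rho_i\le\delta,\qquad
 \rho_i\widetilde R\le\mu\delta^2/8,\qquad K\rho_i\le c\,\delta^2 .
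\end{equation}
Let $D_i=\dist(x^i,B_\delta(x^*))$ and $e_i=(\err(x^i)-\delta)^+$. By
\eqref{eq:err}, $0\le e_i\le D_i\le R$. Let $\E_i$ denote expectation
conditional on all draws made before $u_i$, including $j_i$. We claim that
\begin{equation}\label{eq:drift}
 \E_i[D_{i+1}^2]\le D_i^2-c\,\rho_i\,(2e_iD_i-\delta^2),\qquad \ell\le i<k .
\end{equation}
If $\delta\ge R$, then all $D_i$ vanish and this is clear. Otherwise
$\alpha_i\le R$. Let $y$ be the point of $B_\delta(x^*)$ nearest to $x^i$; it
lies on $[x^*,x^i]\subset M$. Then
\[
 \langle f_{j_i}'(x^i),x^i-y\rangle\ge c\,e_iD_i .
\]
Indeed, both sides vanish if $D_i=0$. If $D_i>0$, then
$x^i-y=D_i(x^i-x^*)/\|x^i-x^*\|$, and Lemma~\ref{lem:key} applies by the
switching rule and \eqref{eq:param}. Since $D_i=\|x^i-y\|$ and
$D_{i+1}\le\|x^{i+1}-y\|$, Lemma~\ref{lem:step} and \eqref{eq:param} give
\eqref{eq:drift}.

\smallskip
$(i)$ Let $H_i$ be the event that $e_s>\delta$ for all $s=\ell,\dots,i$. On
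$H_i$ we have $D_i\ge e_i>\delta$, so
$2e_iD_i-\delta^2\ge\delta D_i\ge\delta D_i^2/R$. The event $H_i$ is
determined before $u_i$ is drawn, and $H_{i+1}\subset H_i$. Thus
\eqref{eq:drift} yields
\[
 \E[D_{i+1}^2\mathbf 1_{H_{i+1}}]
 \le\exp\Big(-\frac{c\,\delta}{R\sqrt k}\Big)\,\E[D_i^2\mathbf 1_{H_i}],
 \qquad \ell\le i<k .
\]
Iterating, we obtain
\begin{equation}\label{eq:tail}
 \mathbb P\Big(\min_{\ell\le i\le k}\err(x^i)>\frac{2b}{k^{1/4}}\Big)
 =\mathbb P(H_k)\le\frac{\E[D_k^2\mathbf 1_{H_k}]}{\delta^2}
 \le\frac{R^2\sqrt k}{b^2}\exp\Big(-\frac{c\,b\,k^{1/4}}{2R}\Big).
\end{equation}
These bounds are summable in $k$. By the Borel--Cantelli lemma, almost surely
there is a finite $N$ such that \eqref{eq:rate} holds with $A=2b\max\{1,L\}$
for all $k\ge N$. Since $\err\le R$, the constant
$A=\max\{2b,RN^{1/4}\}\max\{1,L\}$ works for all $k\ge1$.

\smallskip
$(ii)$ Take expectations in \eqref{eq:drift}, use $e_iD_i\ge e_i^2$, and sum
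over $\ell\le i<k$:
\[
 c\sum_{i=\ell}^{k-1}\rho_i\,\big(2\,\E[e_i^2]-\delta^2\big)\le R^2 .
\]
As $\sum_{i=\ell}^{k-1}\rho_i\ge\sqrt k/2$, some nonrandom $i'$ in this range
has $2\,\E[e_{i'}^2]\le\delta^2+2R^2/(c\sqrt k)$. Therefore
\[
 \E[\err(x^{i'})^2]\le2\delta^2+2\,\E[e_{i'}^2]
 \le\frac{3b^2+2R^2/c}{\sqrt k},
\]
and $(ii)$ follows from \eqref{eq:err}.
\end{proof}

\begin{remark}[On the constant $A$]\label{rem:constant}
In part $(i)$, neither the dependence of $A$ on the sequence nor the
exceptional null set can be removed, even under the assumptions of \cite{KL}.
Take $n=2$, $M=B_1(0)$, $f_0(x)=x_1$, $f_1(x)=\|x-(2,0)\|^2-9$ and $x^0=0$.
No gradient vanishes on $M$, and $Q=M$, $f_0(x^*)=-1$. Every step is an
objective step, and $\|x^{i+1}-x^i\|\le4|u_{i,1}|$, where $u_{i,1}$ is the
first coordinate of $u_i$. For each $k$, with positive probability
$|u_{i,1}|\le1/(8k)$ for all $i<k$. On this event $f_0(x^i)-f_0(x^*)\ge1/2$
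for all $i\le k$, which forces $A\ge k^{1/4}/2$. If $u_{i,1}=0$ for all $i$,
the sequence never moves and no finite $A$ exists.
\end{remark}

\begin{remark}[The deterministic subgradient method]
The rates in \cite[Theorem 1]{KL} also have a short proof, by the usual
argument for Chung's lemma \cite{chung}. There, $f$ is locally Lipschitz,
Clarke regular and $\mu$-strongly quasiconvex on $M$, with minimizer $\bar x$,
and $x^{k+1}=\Pi_M(x^k-v^k/k)$ for Clarke subgradients $v^k$ at $x^k$. By
compactness, $\|v^k\|\le C$ for some $C$. Put $a_k=\|x^k-\bar x\|^2$. By
regularity, $\langle v^k,\bar x-x^k\rangle$ is at most the directional
derivative $f'(x^k;\bar x-x^k)$, which is at most $-\mu a_k/2$ by
\eqref{eq:sqc}. Hence $a_{k+1}\le(1-\mu/k)a_k+C^2/k^2$, as in \cite{KL}. Since
$1-\mu/k\le(1+1/k)^{-\mu}$,
\[
 (k+1)^\mu a_{k+1}\le k^\mu a_k+2^\mu C^2k^{\mu-2}.
\]
Summing gives $a_k=O(1/k)$ for $\mu>1$, $a_k=O(k^{-1}\ln k)$ for $\mu=1$, and
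$a_k=O(k^{-\mu})$ for $\mu<1$. For the rate $O(1/k)$ with step sizes adapted
to $\mu$, see \cite[Theorem 4.1]{ascona}.
\end{remark}

\end{document}
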